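# Compatibility of Robustness Metrics in Leader-Follower Networked Dynamical Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether one set of $k$ leaders can be nearly optimal for several robustness metrics of consensus dynamics on a connected undirected graph. The leaders that minimize $\mathcal H_2$ disorder and $\mathcal H_\infty$ disorder differ in general. We show that, for every such graph and every $k$, some set of exactly $k$ leaders is within a factor of 15 of optimal for both. The same holds when $\mathcal H_\infty$ disorder is replaced by any unitarily invariant norm of the inverse grounded Laplacian, and a prescribed delay threshold can be retained up to a factor of 2. We then show that, up to equivalence, $\mathcal H_2$ disorder is the only such norm that is compatible in this sense with all the others. For the Schatten norms of orders $1<p<q\le\infty$, we prove that the worst-case loss over graphs of all sizes is $k^{(1-p/q)/(2p+1)}$, up to absolute constants. The analysis rests on an exchange theorem for sets of grounded nodes.

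## I. Introduction

In a leader-follower network, a few agents hold their states fixed and the others track them through local averaging. The placement of the leaders determines the response to white noise ($\mathcal H_2$ disorder), the response to a worst-case disturbance ($\mathcal H_\infty$ disorder), and the delay that the system tolerates. A designer usually cares about more than one of these metrics, but can place the leaders only once.

Leader selection has mostly been studied one metric at a time. For $\mathcal H_2$ disorder, there are convex relaxations [2], greedy guarantees based on supermodularity [3], and characterizations through centrality [4]. Minimizing $\mathcal H_\infty$ disorder is NP-hard [5]. The closest work to ours is that of Pirani, Moradi Shahrivar, Fidan and Sundaram [1]. They show that the best single leaders for the two disorders can be far apart in the graph. They also give a sufficient condition for one node to optimize both disorders and the delay threshold, which requires its degree to be at least twice that of every other node. They leave multiple leaders for future work.

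We ask how much must be lost when no common optimizer exists. The analogous question in clustering has a negative answer: with exactly $k$ centers, the sum and the maximum of the client distances cannot always be approximated together within a constant factor [6]. Simultaneous guarantees there use extra centers or depend on the instance; see [7]. Constant bounds are known for a different model, in which each client uses all of the facilities [8], and we borrow the word *compatible* from that work.

For leader selection, we find that the sum and the maximum of the eigenvalues of the inverse grounded Laplacian are always compatible, with no extra leaders and no assumption on the topology beyond connectivity. This does not extend to the norms between them. For instance, the Frobenius norm and the $\mathcal H_\infty$ disorder can force a loss of order $k^{1/5}$, and this order is exact.

Sections II and III give the notation and the problem. Section IV develops bounds for adding, removing and exchanging leaders. We apply them to $\mathcal H_2$ disorder and time delay in Section V, and to other pairs of metrics in Section VI. Section VII concludes.

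## II. Notation

Let $\mathcal G=\{\mathcal V,\mathcal E\}$ be a connected undirected graph on $n$ nodes with positive edge weights and Laplacian $L$. We write $J(f)=f^TLf$. For a nonempty set $S\subseteq\mathcal V$, the grounded Laplacian $L_g(S)$ is $L$ with the rows and columns of $S$ deleted. It is positive definite, and its inverse is entrywise nonnegative. We denote by $G_S$ the matrix $L_g(S)^{-1}$ padded with zeros to size $n\times n$, and by $\mu_1(S)\ge\mu_2(S)\ge\cdots$ the eigenvalues of $G_S$.

The positive semidefinite order is $\preceq$, and $\Phi_j(A)$ is the sum of the $j$ largest eigenvalues of a symmetric matrix $A$ (the trace, if $j$ exceeds its order). We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$.

A *symmetric norm* $\Psi$ is a norm on finitely supported real sequences that is invariant under permutations and sign changes, with $\Psi(1,0,\ldots)=1$. Applied to eigenvalues, these give the unitarily invariant norms. The $\ell_p$ norm gives the Schatten norm $\|\cdot\|_p$. By Ky Fan's dominance theorem [9], if $A,B\succeq0$ and $\Phi_j(A)\le\Phi_j(B)$ for all $j$, then $\Psi(A)\le\Psi(B)$.

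## III. Problem Statement

### A. Robustness Metrics

With leader set $S$ and disturbance $w$, the deviation of the followers from their nominal trajectory obeys $\dot e=-L_g(S)e+w$. The three metrics of [1] are the $\mathcal H_2$ disorder $\frac12\operatorname{trace}G_S=\frac12\|G_S\|_1$, the $\mathcal H_\infty$ disorder $\mu_1(S)=\|G_S\|_\infty$, and the delay threshold
$$\hat\tau(S)=\frac{\pi}{2\lambda_{\max}(L_g(S))}.$$
The intermediate Schatten norms also measure disturbance rejection. The integral over all frequencies of the sum of the $(p+1)$-th powers of the singular values of $(j\omega I+L_g)^{-1}$ is a multiple of $\|G_S\|_p^p$ that depends only on $p$.

### B. The Price of Two Objectives

**Definition 1.** For symmetric norms $\Psi,\Psi'$ and $k\ge1$, the *price* of optimizing both is
$$\Pi_k(\Psi,\Psi')=\sup_{\mathcal G}\ \min_{|U|=k}\ \max\left\{\frac{\Psi(G_U)}{\min_{|S|=k}\Psi(G_S)},\ \frac{\Psi'(G_U)}{\min_{|T|=k}\Psi'(G_T)}\right\},$$
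where $\mathcal G$ ranges over connected graphs with more than $k$ nodes. The norms are *compatible* if $\sup_k\Pi_k(\Psi,\Psi')<\infty$.

With $2k$ leaders one could take the union of two optimal sets, so the difficulty lies in keeping exactly $k$. Our contributions are the following.

- We prove that $\Pi_k(\|\cdot\|_1,\Psi)\le15$ for every $k$ and $\Psi$ (Theorem 2). This remains true under a delay requirement if the requirement is relaxed by a factor of 2 (Corollary 1).
- We determine $\Pi_k(\|\cdot\|_p,\|\cdot\|_q)$ up to absolute constants for all $1<p<q\le\infty$ (Theorem 3).
- We characterize the symmetric norms compatible with $\mathcal H_\infty$ disorder, and those compatible with every symmetric norm (Theorem 4).

## IV. On the Inverse of the Grounded Laplacian Matrix

We first recall some standard facts. For every vector $y$,
$$y^TG_Sy=\max\{(y^Tf)^2/J(f): f\ne0,\ f=0\text{ on }S\}.\tag{1}$$
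Hence $G_X\preceq G_S$ when $S\subseteq X$. By the Courant–Fischer theorem, $\mu_j(S)\ge c$ whenever $\|f\|^2\ge cJ(f)$ on a $j$-dimensional space of vectors vanishing on $S$.

Fix a nonempty set $X$. For $x\in X$, let $h_x(v)$ be the probability that the random walk on $\mathcal G$ started at $v$ first meets $X$ at $x$. Thus $h_x\ge0$, $\sum_xh_x=\mathbf 1$, and $Lh_x=0$ outside $X$. Let $H$ be the matrix with columns $h_x$. The *Kron reduction* $K=H^TLH$ is the Schur complement of $L$ onto $X$, and is the Laplacian of a connected weighted graph on $X$ [10]. Its degrees $\kappa_x=K_{xx}$ are positive when $|X|\ge2$. We say that these quantities are taken *relative to* $X$.

For every $f$ we have $J(f)\ge f_X^TKf_X$, with equality for $f=Hf_X$. For $F\subsetneq X$, block inversion gives
$$G_{X\setminus F}=G_X+H_FK_{FF}^{-1}H_F^T,\tag{2}$$
where $H_F$ consists of the columns indexed by $F$. In particular, $G_{X\setminus F}-G_X$ has rank $|F|$.

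### A. Adding Leaders

The following lemma is a consequence of Proposition 3.4 of Ravichandran [11], which uses the barrier method of Batson, Spielman and Srivastava [12]. We include a short proof.

**Lemma 1 ([11]).** *Let $A$ be positive definite of order greater than $r\ge0$, and let $\sigma=\operatorname{trace}A^{-1}$. One can delete $r$ rows and the corresponding columns so that the remaining matrix has smallest eigenvalue at least $(r+1)/\sigma$.*

*Proof:* Starting from $A_0=A$, we delete one index at a time and maintain
$$A_j-\tfrac j\sigma I\succ0,\qquad \operatorname{trace}(A_j-\tfrac j\sigma I)^{-1}\le\sigma .$$
These conditions imply $A_j\succeq\frac{j+1}\sigma I$, strictly if $A_j$ has order at least 2. In that case, let $B=(A_j-\frac{j+1}\sigma I)^{-1}$ have eigenvalues $\beta_i>0$. The trace condition reads $\sum_i\beta_i/(1+\beta_i/\sigma)\le\sigma$, so the Cauchy–Schwarz inequality gives
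$$(\operatorname{trace}B)^2\le\sigma\operatorname{trace}B+\operatorname{trace}B^2 .$$
Delete an index $v$ with $(B^2)_{vv}/B_{vv}\ge\operatorname{trace}B^2/\operatorname{trace}B$. The new trace is $\operatorname{trace}B-(B^2)_{vv}/B_{vv}\le\sigma$. ∎

In Section VI we also need a version in which the new leaders come from a prescribed set.

**Lemma 2.** *Let $\emptyset\ne Y\subset W\subseteq\mathcal V$, $e=|W\setminus Y|$, $b=\operatorname{trace}(G_Y-G_W)$ and $0\le r<e$. There is a set $U$ with $Y\subseteq U\subseteq W$ and $|U|=|Y|+r$ such that*
$$G_U-G_W\preceq\frac{2}{r+1}\,(eG_W+bI).$$

*Proof:* Work relative to $W$. Put $\lambda=e/b$, $R=\mathcal V\setminus W$ and $Q=H^T(I+\lambda G_W)^{-1}H\preceq H^TH$. Block multiplication gives
$$Q=I+L_{WR}L_{RR}^{-1}(L_{RR}+\lambda I)^{-1}L_{RW},$$
$$K+\lambda Q=L_{WW}+\lambda I-L_{WR}(L_{RR}+\lambda I)^{-1}L_{RW}.$$
Both inverses are entrywise nonnegative, so $0\le\lambda Q_{xy}\le|K_{xy}|$ for $x\ne y$. Let $D=\operatorname{diag}(Q\mathbf 1)\succeq I$. Then $D-Q$ is a Laplacian whose weights are at most those of $K/\lambda$. Hence $Q\preceq D\preceq H^TH+K/\lambda$.

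For $Z=W\setminus Y$, this and (2) give $\operatorname{trace}(K_{ZZ}^{-1}D_{ZZ})\le b+e/\lambda=2b$. Apply Lemma 1 to $D_{ZZ}^{-1/2}K_{ZZ}D_{ZZ}^{-1/2}$. We obtain $F\subseteq Z$ with $|F|=e-r$ and
$$Q_{FF}\preceq D_{FF}\preceq\tfrac{2b}{r+1}K_{FF}.$$
Thus $(I+\lambda G_W)^{-1/2}H_FK_{FF}^{-1/2}$ has squared operator norm at most $2b/(r+1)$. Equivalently, $H_FK_{FF}^{-1}H_F^T\preceq\frac{2b}{r+1}(I+\lambda G_W)$. By (2), the set $U=W\setminus F$ is as required. ∎

### B. Removing Leaders

Let $|X|\ge2$ and $\gamma\in[\frac12,1)$. Relative to $X$, define the *bump* and the *cost* of $x\in X$ by
$$\varphi_x=\frac{\max\{h_x-\gamma,0\}}{1-\gamma},\qquad c_x=\frac{\|\varphi_x\|^2}{\kappa_x}.$$
The bumps have disjoint supports, and $\varphi_x$ agrees with $h_x$ on $X$.

**Lemma 3.** *For all real coefficients $a_x$,*
$$J\Big(\sum_xa_x\varphi_x\Big)\le\frac1{1-\gamma}\sum_x\kappa_xa_x^2.\tag{3}$$
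*Consequently, if the bumps of the nodes in $Z\subseteq X$ vanish on a nonempty set $Y$, then the $j$-th largest cost in $Z$ is at most $\mu_j(Y)/(1-\gamma)$.*

*Proof:* Fix an edge $(u,v)$ and write $\nabla f=f(u)-f(v)$. At most two nodes $x$ have $\nabla\varphi_x\neq0$, and for them $\nabla\varphi_x$ and $\nabla h_x$ have the same sign. We claim that the sum of $\nabla\varphi_x/\nabla h_x$ over these nodes is at most $1/(1-\gamma)$.

This is clear if there is only one. Otherwise, call them $x$ and $y$, with $s=h_x(u)-\gamma>0$ and $t=h_y(v)-\gamma>0$. Then $h_x(v)\le1-\gamma-t\le\gamma-t$, so $|\nabla h_x|\ge s+t$. Likewise $|\nabla h_y|\ge s+t$. Since $|\nabla\varphi_x|+|\nabla\varphi_y|=(s+t)/(1-\gamma)$, the claim follows.

The Cauchy–Schwarz inequality now gives
$$\Big(\sum_xa_x\nabla\varphi_x\Big)^2\le\frac1{1-\gamma}\sum_xa_x^2\,\nabla\varphi_x\nabla h_x .$$
Sum over the edges with their weights. Since $\varphi_x-h_x$ vanishes on $X$, we have $\varphi_x^TLh_x=\kappa_x$, which gives (3). The last statement follows by applying the Courant–Fischer theorem to the span of the $j$ costliest bumps. ∎

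**Definition 2.** A set $F\subseteq X$ is *scattered in $X$* if $\sum_{y\in F\setminus\{x\}}|K_{xy}|\le\kappa_x/2$ for every $x\in F$.

Such diagonally dominant sets are familiar from Laplacian solvers [13]. A scattered set is a proper subset of $X$, and its subsets are scattered. Every $Z\subseteq X$ contains a scattered set of size at least $|Z|/2$, namely the larger side of a maximum cut of $Z$ for the weights $|K_{xy}|$. If $F$ is scattered, then $K_{FF}\succeq\frac12\operatorname{diag}(\kappa_x)$. Hence every $f$ vanishing on $X\setminus F$ satisfies
$$\sum_{x\in F}\kappa_xf(x)^2\le2J(f).\tag{4}$$

**Lemma 4.** *Let $\gamma=2/3$ and let $F$ be scattered in $X$. For $1\le p\le\infty$,*
$$\|G_{X\setminus F}\|_p\le24\|G_X\|_p+4\|(c_x)_{x\in F}\|_p .$$

*Proof:* Let $f$ vanish on $X\setminus F$, and put $g=\sum_{x\in F}f(x)\varphi_x$. By (3) and (4), $J(g)\le6J(f)$, so $J(f-g)\le(1+\sqrt6)^2J(f)\le12J(f)$. Since $f-g$ vanishes on $X$, (1) and (4) give
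$$(y^Tf)^2\le2(y^T(f-g))^2+2(y^Tg)^2\le J(f)\Big(24\,y^TG_Xy+4\sum_{x\in F}\frac{(y^T\varphi_x)^2}{\kappa_x}\Big).$$
Thus $G_{X\setminus F}\preceq24G_X+4\sum_{x\in F}\varphi_x\varphi_x^T/\kappa_x$. The nonzero eigenvalues of the last sum are the costs $c_x$. ∎

### C. Exchanging Leaders

The next lemma is a form of the strengthened Cauchy–Schwarz inequality used in multilevel methods [14].

**Lemma 5.** *Let $U,A,B$ be disjoint sets with $U\ne\emptyset$, and let $0\le\eta<1$. Suppose that every $f$ vanishing on $U$ agrees on $A$ with some $g$ that vanishes on $U\cup B$ and satisfies $(1-\eta^2)J(g)\le J(f)$. Then*
$$G_U\preceq\frac{G_{U\cup A}+G_{U\cup B}}{1-\eta}.$$

*Proof:* We may assume that $A$ and $B$ are nonempty. Work relative to $W=U\cup A\cup B$, and apply the hypothesis to $f=H_Aa-H_BK_{BB}^{-1}K_{BA}a$. Since $J(g)\ge a^TK_{AA}a$, we get $K_{AB}K_{BB}^{-1}K_{BA}\preceq\eta^2K_{AA}$. Therefore
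$$K_{A\cup B,A\cup B}\succeq(1-\eta)\operatorname{diag}(K_{AA},K_{BB}).$$
Inverting and using (2) yields
$$G_U-G_W\preceq\frac{(G_{U\cup A}-G_W)+(G_{U\cup B}-G_W)}{1-\eta},$$
which implies the result. ∎

**Definition 3.** Let $X,T$ be nonempty and $\gamma\in[\frac12,1)$, and work relative to $X$. A node $x\in X\setminus T$ is *matched* if $h_x(t)>\gamma$ for some $t\in T$. We then fix one such $t$ and call it the *partner* of $x$. The other nodes of $X\setminus T$ are *free*.

Partners lie in $T\setminus X$, and different nodes have different partners. The bump of a free node vanishes on $T$.

**Lemma 6.** *Let $M$ be a set of matched nodes, $P$ the set of their partners, and $U=(T\setminus P)\cup M$. Then $|U|=|T|$ and*
$$G_U\preceq\frac{G_T+G_{(X\cup T)\setminus P}}{1-\sqrt{1-\gamma}}.$$

*Proof:* Let $W=X\cup T$ and $B=X\setminus U$, so that $U,P,B$ partition $W$. Take $H$ and $K$ relative to $W$, and put $b_t=\sum_{y\in B}|K_{ty}|$ for $t\in P$.

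The entry $t$ of $K_{PP}^{-1}b$ is the probability that the walk from $t$ first meets $W\setminus P$ in $B$. Since $B\subseteq X\subseteq W\setminus P$, on that event the walk also first meets $X$ in $B$. The node whose partner is $t$ is not in $B$, so this probability is at most $1-\gamma$. Thus the nonnegative matrix $K_{PP}^{-1}\operatorname{diag}(b)$ has row sums at most $1-\gamma$. Its spectral radius obeys the same bound, so $\operatorname{diag}(b)\preceq(1-\gamma)K_{PP}$.

Let $f$ vanish on $U$ and put $a=f_P$. Discarding the edges of the reduced graph that meet $B$, we obtain
$$J(f)\ge a^T(K_{PP}-\operatorname{diag}(b))a\ge\gamma\,a^TK_{PP}a=\gamma J(H_Pa).$$
Lemma 5 applies with $A=P$, $g=H_Pa$ and $\eta=\sqrt{1-\gamma}$. Finally, $U\cup P\supseteq T$ and $U\cup B=W\setminus P$. ∎

This leads to the exchange theorem. It says that a set with $r$ leaders too many can be brought within budget by giving up at most $2r$ of its leaders.

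**Theorem 1.** *Let $X,T$ be nonempty with $|X|=|T|+r$, where $r\ge0$. There is a set $U$ with $|U|=|T|$ and $X\cap T\subseteq U\subseteq X\cup T$ for which one of the following holds:*

1. *$|X\setminus U|\le r$ and $G_U\preceq(4+2\sqrt3)(G_X+G_T)$;*
2. *$|X\setminus U|\le2r$ and $G_U\preceq(2+\sqrt2)(G_X+G_T)$.*

*Proof:* If $r=0$, take $U=X$. Otherwise, use Definition 3 with $\gamma=1/2$.

Suppose there are at least $2r$ free nodes. Choose a scattered set $F$ of $r$ free nodes and put $U=X\setminus F$. If $f$ vanishes on $U$, then $g=\sum_{x\in F}f(x)\varphi_x$ agrees with $f$ on $F$ and vanishes on $U\cup T$. By (3) and (4), $J(g)\le4J(f)$. Lemma 5 with $A=F$, $B=T\setminus X$ and $\eta=\sqrt3/2$ gives the first alternative.

Suppose there are fewer than $2r$ free nodes. Apply Lemma 6 to the set of all matched nodes. Then $X\setminus U$ is the set of free nodes and $(X\cup T)\setminus P\supseteq X$, which gives the second alternative. ∎

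## V. Application to $\mathcal H_2$ Disorder and Time Delay

### A. One Leader Set for Two Objectives

**Theorem 2.** *Consider a connected graph and two sets $S,T$ of $k$ leaders, where $1\le k<n$. There is a set $U\supseteq S\cap T$ of exactly $k$ leaders such that*
$$\operatorname{trace}G_U\le15\operatorname{trace}G_S\qquad\text{and}\qquad\Psi(G_U)\le15\,\Psi(G_T)$$
*for every symmetric norm $\Psi$. In particular, some set of $k$ leaders is within a factor of 15 of optimal for both $\mathcal H_2$ and $\mathcal H_\infty$ disorder.*

*Proof:* Let $\sigma=\operatorname{trace}G_S$. If $\operatorname{trace}G_T\le\sigma$, take $U=T$. Otherwise there is an integer $r$ with $0\le r<n-k$ and
$$\Phi_r(G_T)\le\sigma<\Phi_{r+1}(G_T).$$
By Lemma 1, there is a set $X\supseteq S$ with $|X|=k+r$ and $\mu_1(X)\le\sigma/(r+1)$. For $j\le r+1$,
$$\Phi_j(G_X)\le\frac{j}{r+1}\Phi_{r+1}(G_T)\le\Phi_j(G_T).$$
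For $j>r+1$, we have $\Phi_j(G_X)\le\sigma\le\Phi_j(G_T)$. Hence $\Psi(G_X)\le\Psi(G_T)$ for every $\Psi$.

Let $U$ be given by Theorem 1, and let $C$ be the constant in the alternative that holds. Then $U\supseteq S\cap T$ and $\Psi(G_U)\le2C\,\Psi(G_T)\le15\,\Psi(G_T)$.

It remains to bound the trace. Let $s=|X\setminus U|$. We have $G_U-G_X\preceq G_U-G_{U\cup X}$, and the right side has rank $s$. So $G_U-G_X$ has at most $s$ positive eigenvalues, and
$$\operatorname{trace}(G_U-G_X)\le\Phi_s\big((C-1)G_X+CG_T\big)\le(C-1)\sigma+C\,\Phi_s(G_T).$$
Thus $\operatorname{trace}G_U\le C(\sigma+\Phi_s(G_T))$. In the first alternative this is at most $(8+4\sqrt3)\sigma$. In the second, $\Phi_s(G_T)\le2\sigma$, and it is at most $(6+3\sqrt2)\sigma$. Both constants are less than 15. ∎

**Remark 1.** Given $S$ and $T$, the only expensive step in constructing $U$ is the maximum cut. It can be replaced by a single pass that puts each node on the side to which it has less weight among earlier nodes. For $y$ earlier than $x$, use $2|a_xa_y|\le\sqrt2a_x^2+a_y^2/\sqrt2$. This gives $K_{FF}\succeq(1-1/\sqrt2)\operatorname{diag}(\kappa_x)$ on each side, and the same proof yields the constant 27. Any approximate solutions of the two separate problems can therefore be merged using polynomially many standard matrix operations. We do not address how to find those solutions.

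The following example shows that an $\mathcal H_2$-optimal set cannot in general serve as $U$.

**Example 1.** Let $k$ be a perfect square. Take a complete graph on $n_0\ge k(k+2)$ nodes with weights $1/k$, and attach $k$ pendant nodes to one of its nodes $o$ by edges of weight 1. Suppose a set $S$ of $k$ leaders has $i$ nodes other than $o$ in the complete graph. Then $G_{S\cup\{o\}}$ has the eigenvalue $k/(i+1)$, a further $n_0-i-2$ eigenvalues $k/n_0$, and at least $i$ eigenvalues 1 from the pendant nodes. Hence $\operatorname{trace}G_S\ge k-1+i$.

Placing $\sqrt k$ leaders in the complete graph, including $o$, and the rest on pendant nodes gives trace at most $k+2\sqrt k$. So every $\mathcal H_2$-optimal set has $i\le2\sqrt k+1$, and its $\mathcal H_\infty$ disorder is at least $\sqrt k/4$. In contrast, $k$ leaders in the complete graph, including $o$, give $\mathcal H_\infty$ disorder 1.

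### B. Robustness to Time Delay

**Corollary 1.** *Suppose that some set of $k<n$ leaders has delay threshold at least $\tau_0$. Then there is a set $U$ of $k$ leaders with $\hat\tau(U)\ge\tau_0/2$ whose $\mathcal H_2$ and $\mathcal H_\infty$ disorders are each within a factor of 15 of the minimum over all sets of $k$ leaders with threshold at least $\tau_0$.*

*Proof:* Apply Theorem 2 to the two constrained minimizers $S$ and $T$. The largest eigenvalue of a grounded Laplacian lies between the maximum follower degree and twice that degree, by the Rayleigh and Gershgorin bounds (compare [1, Theorem 3]). Every follower of $U$ is a follower of $S$ or of $T$, so $\hat\tau(U)\ge\frac12\min\{\hat\tau(S),\hat\tau(T)\}$. ∎

The delay has to enter as a constraint, as the next example shows. Here and below, an *expander* is an unweighted 3-regular graph with $\lambda_2(L)\ge1/10$. These exist for every sufficiently large even number of nodes [15]. Consider an expander with $n_0$ nodes and $i\ge1$ leaders. If $f$ vanishes on the leaders and has mean $\bar f$, then $\|f-\bar f\mathbf 1\|^2\ge i\bar f^2$, so $\|f\|^2\le(1+n_0/i)\|f-\bar f\mathbf 1\|^2$. Together with interlacing, this gives
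$$\mu_1\le20n_0/i,\qquad\mu_2\le10.\tag{5}$$

**Example 2.** Let $s$ be large and even. Join a node $o$ of an expander on $s^2$ nodes to the center $z$ of a star with $s$ leaves, using a path of length $s$. With $o$ as the only leader, both disorders are $O(s^2)$. With $z$ as the only leader, a test vector that equals 1 on the expander and is linear along the path gives $\mu_1\ge s^3$. On the other hand, $\hat\tau(\{z\})\ge\pi/16$, while every other single leader has $\hat\tau\le\pi/(2s)$. Each single leader therefore loses a factor $\Omega(\sqrt n)$, either in delay threshold or in both disorders.

## VI. Other Pairs of Robustness Metrics

We now show that Theorem 2 is special to $\mathcal H_2$ disorder. For symmetric norms $\Psi$ and $\Psi'$, let $\psi(m)$ and $\psi'(m)$ be their values on a sequence of $m$ ones.

### A. A Lower Bound on the Price

**Lemma 7.** *If $\psi(m)=o(m)$ and $\psi'(m)=o(m)$, then for all integers $1\le j\le k$,*
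$$\Pi_k(\Psi,\Psi')\gtrsim\min\left\{\frac kj,\ \frac{j\,\psi(j)}{k\,\psi'(k)}\right\}.$$
*This holds even for unweighted graphs.*

*Proof:* Put $t=k\psi'(k)$. Take an expander on $n_0\in[ts,2ts]$ nodes and $k-j$ cliques of size $s$. Join each clique by one edge to a fixed node $o$ of the expander. Choose $s$ so large that $\psi(n_0)$, $\psi'(n_0)$ and $6k$ are all at most $n_0/k$.

When $o$ is a leader, the grounded Laplacian has one block for the expander and one for each clique. The trace of an inverse block is the sum of the effective resistances from its nodes to the leaders. It is at most 2 for a clique with a leader, and at most $s+2$ for a clique without one. In the latter case the indicator of the clique shows that one eigenvalue is at least $s$, so the others sum to at most 2.

Let $S$ have one leader in each clique and $j$ leaders in the expander, including $o$. Let $T$ have all $k$ leaders in the expander, including $o$. By (5),
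$$\Psi(G_S)\lesssim\frac{n_0}j+\psi(n_0)+k\lesssim\frac{n_0}j,$$
$$\Psi'(G_T)\lesssim\frac{n_0}k+\psi'(n_0)+s\psi'(k)+k\lesssim\frac{n_0}k.$$

Now let $U$ be any set of $k$ leaders. Suppose at most $2j$ of them lie in the expander. The indicator $f$ of the expander with $U\cup\{o\}$ removed has $\|f\|^2\ge n_0/2$ and $J(f)\le9j$. Thus $\Psi'(G_U)\ge n_0/(18j)\gtrsim(k/j)\Psi'(G_T)$.

Otherwise at least $j$ cliques have no leader. The span of their indicators gives $\mu_j(U)\ge s$. Thus $\Psi(G_U)\ge s\psi(j)\gtrsim(j\psi(j)/t)\Psi(G_S)$. ∎

### B. The Exact Order for Schatten Norms

**Theorem 3.** *There are absolute constants $c,C>0$ such that, for all $k\ge1$ and $1<p<q\le\infty$,*
$$c\,k^{\alpha}\le\Pi_k(\|\cdot\|_p,\|\cdot\|_q)\le C\,k^{\alpha},\qquad\alpha=\frac{1-p/q}{2p+1}.$$

*Proof:* Put $\delta=1/p-1/q$ and $\rho=k^\alpha$, so that $k^\delta=\rho^{2+1/p}$. Lemma 7 with $j=\lceil k/\rho\rceil$ gives the lower bound, because $k/j\ge\rho/2$ and $j^{1+1/p}/k^{1+1/q}\ge k^\delta\rho^{-1-1/p}=\rho$.

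For the upper bound, let $S$ and $T$ be sets of $k$ leaders, and put $\sigma=\|G_S\|_p$ and $\nu=\|G_T\|_q$. We seek a set $U$ of $k$ leaders with $\|G_U\|_p\lesssim\rho\sigma$ and $\|G_U\|_q\lesssim\rho\nu$. If $\sigma\le\rho\nu$, then $U=S$ works. So assume $\sigma>\rho\nu$, and let $m=\lceil(\sigma/\nu)^{1/\delta}\rceil$. Then
$$\sigma\le m^\delta\nu\le2\sigma.\tag{6}$$
Use Definition 3 with $X=S$ and $\gamma=2/3$. Let $d$ be the number of free nodes and $P$ the set of all partners.

*Step 1: moving $T$ towards $S$.* We construct a set $T'$ of $k$ leaders that contains no free node and satisfies
$$\|G_{T'}\|_q\lesssim\nu,\qquad d\le e:=|S\setminus T'|\le d+m.\tag{7}$$
If $|P|\le m$, take $T'=T$. Otherwise let $W=S\cup T$, and take $K$ and $\kappa$ relative to $W$.

We claim that $P$ is scattered in $W$. Let $t$ be the partner of $x$, and let $h=h_x$ relative to $S$. Since $Lh=0$ outside $S$,
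$$\kappa_th(t)=\sum_{y\in W\setminus\{t\}}|K_{ty}|h(y).$$
We have $h(t)>2/3$, and $h<1/3$ on $P\setminus\{t\}$. If $\beta$ is the fraction of $\kappa_t$ carried by $P\setminus\{t\}$, then $2/3<\beta/3+(1-\beta)$. So $\beta<1/2$, which proves the claim.

Relative to $W$, the bumps of the nodes of $P$ vanish on $S$. By Lemma 3, their $j$-th largest cost is at most $3\mu_j(S)$. Let $P'$ be $P$ without its $m$ costliest nodes. Since $\mu_j(S)\le\sigma m^{-1/p}$ for $j>m$,
$$\|(c_t)_{t\in P'}\|_q\le3\sigma^{p/q}(\sigma m^{-1/p})^{1-p/q}=3\sigma m^{-\delta}\le3\nu.$$
As $G_W\preceq G_T$, Lemma 4 gives $\|G_{W\setminus P'}\|_q\le36\nu$. Applying Lemma 6 to the nodes whose partners lie in $P'$ now gives a set $T'$ satisfying (7).

If $d\le m$, we take $U=T'$. Indeed, $G_{T'}-G_{S\cup T'}$ has rank $e\le2m$ and lies between $0$ and $G_{T'}$. By Hölder's inequality and (6),
$$\|G_{T'}\|_p\le\sigma+(2m)^\delta\|G_{T'}\|_q\lesssim\sigma.$$
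From now on assume $d>m$, and put $\theta=\nu d^{-1/q}$. By (6), $\sigma\le\theta d^{1/p}$.

*Step 2: removing leaders from $S$.* Relative to $S$, the bumps of the free nodes vanish on $T$. By Lemma 3, their $j$-th largest cost is at most $3\mu_j(T)\le3\nu j^{-1/q}$. So at least $d/2$ free nodes have cost at most $6\theta$. Among them, choose a scattered set $F$ of size $r=\lfloor d/(4\rho)\rfloor$, and put $Y=S\setminus F$. By Lemma 4,
$$\|G_Y\|_p\le24\sigma+24\theta r^{1/p}.$$
We have $\theta r^{1/p}\le\nu k^\delta\rho^{-1/p}=\rho^2\nu\le\rho\sigma$, and also $r\le d$. Therefore
$$\|G_Y\|_p\lesssim\rho\sigma\qquad\text{and}\qquad\|G_Y\|_p\lesssim\theta d^{1/p}.\tag{8}$$

*Step 3: adding leaders from $T'$.* Let $W'=Y\cup T'$. Since $F\cap T'=\emptyset$, we have $|W'\setminus Y|=e$, and $r<d\le e\le2d$. The matrix $G_Y-G_{W'}$ has rank $e$, so by (8) its trace $b$ satisfies
$$b\le e^{1-1/p}\|G_Y\|_p\lesssim\theta d.$$
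Lemma 2 gives a set $U$ of $k$ leaders with $Y\subseteq U\subseteq W'$. Since $U\supseteq Y$, (8) yields $\|G_U\|_p\lesssim\rho\sigma$.

Moreover, $G_U-G_{W'}$ has rank at most $e$, and its $j$-th eigenvalue is at most $2(e\mu_j(W')+b)/(r+1)$. Using $r+1>d/(4\rho)$ and $G_{W'}\preceq G_{T'}$, we conclude that
$$\|G_U\|_q\le(1+16\rho)\|G_{T'}\|_q+\frac{8\rho\,b\,e^{1/q}}d\lesssim\rho(\nu+\theta d^{1/q})=2\rho\nu.\qquad∎$$

**Remark 2.** For $q=\infty$, the exponent tends to $1/3$ as $p$ decreases to 1, although the price at $p=1$ is at most 15. The two statements are consistent because the graphs in Lemma 7 need $n_0^{1/p}\le n_0/k$, so their size grows without bound as $p\to1$. At $p=1$, the many small eigenvalues of the expander already contribute enough disorder to pay for moving leaders into it.

### C. A Characterization of $\mathcal H_2$ Disorder

Two symmetric norms are *equivalent* if their ratio is bounded above and below by positive constants, uniformly over all nonzero finitely supported sequences.

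**Theorem 4.** *A symmetric norm is compatible with $\|\cdot\|_\infty$ if and only if it is equivalent to $\|\cdot\|_1$ or to $\|\cdot\|_\infty$. It is compatible with every symmetric norm if and only if it is equivalent to $\|\cdot\|_1$.*

*Proof:* Compatibility is preserved under equivalence, and every norm is compatible with itself. So both "if" statements follow from Theorem 2.

For $x$ supported on $m$ coordinates, monotonicity and averaging over permutations give
$$\frac{\psi(m)}m\|x\|_1\le\Psi(x)\le\psi(m)\|x\|_\infty .$$
In particular, $\psi(m)/m$ is nonincreasing. We also have $\|x\|_\infty\le\Psi(x)\le\|x\|_1$. Hence, if $\Psi$ is equivalent to neither extreme norm, then $\psi(m)\to\infty$ and $\psi(m)=o(m)$. Lemma 7 with $\Psi'=\|\cdot\|_\infty$ and $k=j\lceil\sqrt{\psi(j)}\rceil$ gives $\Pi_k\gtrsim\sqrt{\psi(j)}$, which is unbounded. This proves the first statement.

The second follows from the first, because $\|\cdot\|_\infty$ is not compatible with $\|\cdot\|_2$. ∎

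Table I collects these results.

**Table I.** Worst-case price of two objectives with exactly $k$ leaders.

| First metric | Second metric | Price |
|---|---|---|
| $\mathcal H_2$ disorder | any symmetric norm | at most 15 |
| Schatten $p$, with $p>1$ | Schatten $q$, with $p<q\le\infty$ | $\Theta\big(k^{(1-p/q)/(2p+1)}\big)$ |
| $\mathcal H_\infty$ disorder | a symmetric norm equivalent to neither disorder | unbounded in $k$ |
| either disorder | delay threshold | unbounded, already for $k=1$ |

## VII. Summary and Conclusions

We showed that on every connected undirected graph, one set of $k$ leaders is within a constant factor of optimal for both $\mathcal H_2$ and $\mathcal H_\infty$ disorder. Among symmetric norms of the inverse grounded Laplacian, only those equivalent to $\mathcal H_2$ disorder can be paired in this way with every other. For all remaining pairs of Schatten norms, we found the exact order of the loss. We do not claim that the constant 15 is optimal. Finding the best constant, and deciding whether the exchange theorem has an analogue for directed networks, remain open.
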